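# The Price of Sampling Whole Rows and Columns in Transfer Learning for Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In active transfer learning for matrix completion, a source matrix supplies $d$-dimensional row and column features, and the target is observed only on a block of chosen rows and columns. We ask how much entrywise accuracy a block loses against $N$ freely chosen entries when both use the same features.

If the features are exact, the loss is at most a factor of 48, even against adaptive sampling. Under misspecification the answer is very different. For all $\beta,\eta>0$, we construct features on which $N=4d^2$ entries amplify the misspecification by $O(d^\eta)$, while every deterministic block of area $\beta N$ amplifies it by $\Omega(d)$.

Larger blocks recover this loss in steps. When $N$ is a large power of $d$ and the block has area $N^\alpha$, the worst-case loss is $d^{1/3}$ for $1<\alpha<3/2$, $d^{1/4}$ for $3/2<\alpha<2$, and constant for $\alpha>2$, up to logarithms. Choosing the block adaptively or at random does not change these three exponents.

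## 1 Introduction

We study the cost of a design constraint in matrix completion. Jalan, Jedra, Mazumdar, Mukherjee and Sarkar [JJM+25] consider experiments, such as gene expression assays, in which one selects rows $R$ and columns $C$ of a target matrix $Q$ and measures all of $R\times C$. The remaining entries are predicted from features learned on a related source matrix.

They show that a product of $G$-optimal designs is $G$-optimal, and deduce worst-case guarantees for least squares. This suggests that nothing is lost by measuring a block. However, $G$-optimality concerns the variance of a single entry. The entrywise risk also depends on correlations between entries and on how the design amplifies errors in the features. We therefore ask:

> For given features, how much worse can the best block be than the best choice of individual entries?

**Contributions.** Our results are as follows.

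1. With exact features, **blocks are optimal on every instance** up to a constant, and we identify the minimax risk (Theorems 2.1 and 2.2).
2. With misspecified features and comparable budgets, **deterministic blocks can lose nearly a factor $d$**, and no more (Theorem 2.5 and Corollary 2.3). The construction uses a code for secure matrix multiplication.
3. For larger blocks, we prove a **sharp trade-off between area and accuracy**, with exponents $1/3$, $1/4$ and $0$ (Theorems 2.7 and 2.8).

**Setup.** We are given feature matrices $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$ of rank $d$. The target belongs to
$$\mathcal Q_\epsilon=\{U\Theta V^T+E:\ \Theta\in\mathbb R^{d\times d},\ \|E\|_{\max}\le\epsilon\}.$$
A query to $(i,j)$ returns $Q_{ij}$ plus fresh $\mathcal N(0,\sigma^2)$ noise. We compare three kinds of sampler.

- An *entry sampler* makes at most $N$ queries. It may be adaptive and randomized.
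- A *block sampler* builds nonempty multisets $R,C$ one index at a time, and receives one observation for each element of $R\times C$. It may be adaptive and randomized. Its *area* $|R||C|$ is at most $B$.
- A *fixed block* is a block sampler that chooses $R,C$ deterministically, before seeing any data.

The analysis in [JJM+25] reduces its transfer model to $\mathcal Q_\epsilon$. There $U,V$ are the estimated singular vectors of the source, and $\epsilon=O(\epsilon_{\rm SSR}\|Q\|_2)$, where $\epsilon_{\rm SSR}$ is the subspace estimation error. The class $\mathcal Q_\epsilon$ is larger than that model, since it also allows the source and target to share their subspaces only approximately. All our bounds refer to $\mathcal Q_\epsilon$.

### 1.1 Organization of the Paper

Section 2 states the results. Section 3 reviews earlier work, and Section 4 lists what remains open. The proofs are in Appendix A.

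### 1.2 Notation and Problem Setup

The rows of $U,V$ are $u_i,v_j$, and their column spaces are $X,Y$. We write $X\otimes Y=\mathcal Q_0$. A *unit* vector of $X$ or $Y$ has $\|x\|_\infty=1$. The vector $g$ is standard Gaussian in $\mathbb R^d$. A *design* is a distribution $\rho$ on $[m]$, and its information matrix is $M_U(\rho)=\sum_i\rho_iu_iu_i^T$.

**Definition 1.1 (Risk and price).** The risk of a sampler with output $\hat Q$ is $\sup_{Q\in\mathcal Q_\epsilon}\mathbb E\|\hat Q-Q\|_{\max}$. Its infima over the three kinds of sampler are $\mathcal R_{\rm ent}(N)$, $\mathcal R_{\rm blk}(B)$ and $\mathcal R_{\rm fix}(B)$. The *price* of blocks is $\mathcal R_{\rm fix}(B)/\mathcal R_{\rm ent}(N)$.

At equal budgets, $\mathcal R_{\rm ent}\le\mathcal R_{\rm blk}\le\mathcal R_{\rm fix}$. Our risks are not squared.

**Definition 1.2 (Norming sets).** A set $R\subset[m]$ is *$\lambda$-norming* for $X$ if $\|x\|_\infty\le\lambda\max_{i\in R}|x_i|$ for all $x\in X$. Norming sets $\Omega\subset[m]\times[n]$ for $X\otimes Y$ are defined in the same way.

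## 2 Main Findings

The following table summarizes the worst-case price.

| Features | Entry budget $N$ | Block area $B$ | Exponent of $d$ |
|---|---|---|---|
| Exact | $T_{\rm row}T_{\rm col}$, both factors $\ge2d$ | $N$ | $0$ |
| Misspecified | worst case over $d^2\le N\le mn/2$ | $\beta N$, constant $\beta\ge9$ | $1$ |
| Misspecified | $d^\gamma$, $\gamma\ge\gamma_0(\alpha)$ | $N^\alpha$, $1<\alpha<3/2$ | $1/3$ |
| Misspecified | $d^\gamma$, $\gamma\ge\gamma_0(\alpha)$ | $N^\alpha$, $3/2<\alpha<2$ | $1/4$ |
| Misspecified | $d^\gamma$, $\gamma\ge\gamma_0(\alpha)$ | $N^\alpha$, $\alpha>2$ | $0$ |

### 2.1 Exact Features

Following [KJKJ20, MXJ26], define the optimal Gaussian width
$$\omega(U)=\min_{\rho:\,M_U(\rho)\succ0}\mathbb E\|UM_U(\rho)^{-1/2}g\|_\infty .$$
It depends only on $X$. The two one-sided widths limit every sampler, whether or not it has a product structure.

**Theorem 2.1 (Lower bound for entry sampling).** For all $U,V,\sigma,\epsilon,N$,
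$$\mathcal R_{\rm ent}(N)\ge\sigma\sqrt{d/N}\,\max\{\omega(U),\omega(V)\}.$$

To match this bound, we mix a width-optimal design with a $G$-optimal design on each side, round the mixtures, and use least squares.

**Theorem 2.2 (Error bound for a fixed block).** For all $T_{\rm row},T_{\rm col}\ge2d$, there is a fixed $T_{\rm row}\times T_{\rm col}$ block on which least squares has risk at most
$$24\,\sigma\sqrt{\frac d{T_{\rm row}T_{\rm col}}}\,\big(\omega(U)+\omega(V)\big)+(1+24d)\,\epsilon .$$

**Corollary 2.3.**

(i) If $\epsilon=0$ and $N=T_{\rm row}T_{\rm col}$ as above, then $\mathcal R_{\rm fix}(N)\le48\,\mathcal R_{\rm ent}(N)$.

(ii) For any $\sigma,\epsilon$ and $d^2\le N\le mn/2$, we have $\mathcal R_{\rm fix}(9N)\le74d\,\mathcal R_{\rm ent}(N)$.

Since $\omega(U)\le\sqrt{2d\log(2m)}$, Theorem 2.2 contains the rate of [JJM+25, Theorem 2.6]. It can also be polynomially better.

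**Remark 2.4 ($G$-optimal blocks are not instance optimal).** Let $k=\lceil\sqrt{d\log d}\rceil$. Let $U=V$ have as rows the basis vectors $e_{k+1},\dots,e_d$ and all vectors in $\{\pm k^{-1/2}\}^k\times\{0\}^{d-k}$.

The $G$-optimal information matrix, which is unique by [KW60], is $I/d$. On a block with $G$-optimal frequencies, one column alone gives least squares an expected error of at least $\sigma d\sqrt{2k/(\pi N)}$.

Placing half the mass on each family of rows shows that $\omega(U)=O(k)$. At $\epsilon=0$, Theorem 2.2 is therefore better by a factor $\Omega((d/\log d)^{1/4})$.

### 2.2 Lower Bound for Comparable Budgets

The factor $d$ in Corollary 2.3(ii) cannot be replaced by any smaller power.

**Theorem 2.5 (Maximal separation).** For each integer $s\ge2$ there are $c_s,c_s'>0$ such that the following holds for infinitely many $d$. There are explicit $U,V\in\mathbb R^{4sd\times d}$ for which, at $\sigma=0$,
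$$\mathcal R_{\rm ent}(4d^2)\le c_s'\,d^{1/(s-1)}\epsilon
\qquad\text{and}\qquad
\mathcal R_{\rm fix}(sd^2/4)\ge c_s\,d\,\epsilon .$$

Thus the term $d\epsilon$ in Theorem 2.2 can be caused almost entirely by the shape of the sample.

In the construction, rows and columns are evaluations of masked polynomials. Entries whose row and column use the same evaluation point determine $\Theta$ by local interpolation. A block spends most of its area on mismatched points, so it cannot afford enough rows to remove the masks.

For randomized blocks we prove a smaller separation.

**Proposition 2.6.** There is an absolute $c>0$ such that, for every $\beta\ge1$ and all sufficiently large $d$, some $U,V,N$ satisfy
$$\mathcal R_{\rm blk}(\beta N)\ge c\sqrt{d/(\beta\log d)}\ \mathcal R_{\rm ent}(N)$$
at $\sigma=0$ and $\epsilon>0$, with $0<\mathcal R_{\rm ent}(N)<\infty$.

### 2.3 Larger Blocks

A deterministic set of $N$ entries lies in a block of area $N^2$. Much smaller blocks already remove most of the price.

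**Theorem 2.7 (Upper bound for larger blocks).** There is an absolute constant $c'$ such that, for all $U,V,\sigma,\epsilon,N$ and
$$(\alpha,\kappa)\in\{(1,\tfrac13),\ (\tfrac32,\tfrac14),\ (2,0)\},$$
we have
$$\mathcal R_{\rm fix}\big(c'd^4\log^3(2dN)\,N^\alpha\big)\le c'd^\kappa\,\mathcal R_{\rm ent}(N).$$

Nothing is gained in the exponent between these three points.

**Theorem 2.8 (Lower bound for larger blocks).** Let $p\in\{2,3\}$, and let $d,h$ be integers with $3\le d\le h\le e^{d/100}$. There are features $U=V$ and a number $a\ge(d/(48\log h))^{1/(2p)}$ such that, at $\sigma=0$,
$$\mathcal R_{\rm ent}(8dh^{p-1})\le3a^2\epsilon
\qquad\text{and}\qquad
\mathcal R_{\rm blk}(h^p/16)\ge\tfrac3{16}a^{p+1}\epsilon .$$

To obtain the last three rows of the table, let $N=d^\gamma$ with $\gamma$ large. The factor $d^4\log^3(2dN)$ in Theorem 2.7 is then an arbitrarily small power of $N$.

In Theorem 2.8, take $h=\lfloor(N/8d)^{1/(p-1)}\rfloor$. For any $\alpha<p/(p-1)$, we have $h^p/16\ge N^\alpha$ once $\gamma$ and $d$ are large. The price is at least $a^{p-1}/16$. This is $\Omega((d/\log N)^{1/3})$ for $p=3$ and $\Omega((d/\log N)^{1/4})$ for $p=2$.

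The upper bounds use fixed blocks, while the lower bounds allow all block samplers. These three rows therefore hold for both.

## 3 Related Work

**Transfer learning for matrix completion.** The sampling model and the least-squares estimator come from [JJM+25]. Their active lower bound is a worst case over features, and it concerns rows and columns chosen before the target is seen. Theorem 2.1 holds for each pair of features and for adaptive entry queries. We know of no earlier instance-by-instance comparison of blocks with entries in this model.

**Optimal experimental design.** The optimality of product designs for classical criteria goes back to Hoel [Hoe65]; see [Sch96]. Gaussian-width designs were developed in [KJKJ20]. Maiti, Xu and Jamieson [MXJ26] show that the optimal width governs non-adaptive best-arm identification, and we use the same mixture of two designs as they do. In our setting that theory leads to a width optimized over all designs on $[m]\times[n]$. The new step in Theorem 2.1 is to bound it below by the one-sided widths.

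**Misspecified linear models.** Du et al. [DKWY20] and Lattimore, Szepesvári and Weisz [LSW20] showed that $D$ features can amplify misspecification by about $\sqrt D$. The latter paper also characterizes the worst-case error on a given instance by norming constants. Our Lemmas A.1, A.2 and A.8 adapt their arguments. Maran and Szepesvári [MS26] study amplification under random designs. These works do not constrain the sample to be a product.

**Sampling discretization.** Norming sets are surveyed in [DKT26]. Product sets are a standard choice for tensor product spaces [DT21]. Non-product sets are known to be smaller for polynomials of bounded total degree [BKS+23], which do not form a tensor product space. Our separations occur for a full tensor product of two spaces.

**Coding and covering.** The polynomial exponents in Theorem 2.5 are those of the code $\mathrm{GASP}_{\rm big}$ of D'Oliveira, El Rouayheb and Karpuk [DEK20]. Their masks are independent random variables, which would increase the feature dimension here. We instead make the masks sparse linear functions of the other parameters. Theorem 2.7 uses the multiplicativity of fractional covers [Lov75].

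## 4 Conclusion and Future Work

Sampling whole rows and columns costs a constant factor against noise, but a polynomial factor against misspecification. The factor decreases in discrete steps as the area grows.

Three questions remain. For randomized blocks of area $O(N)$, we only know that the exponent lies between $1/2$ and $1$. We have not determined the transitions where the area is within a polynomial in $d$ of $N$, $N^{3/2}$ or $N^2$. Finally, the good entry set in Theorem 2.8 is a union of at most three blocks, so it is natural to ask for the price when several blocks are allowed.

## Appendix A: Proofs and Additional Results

### A.1 Preliminaries

**Lemma A.1 (Estimation from a norming set).**

(i) If $R$ is $\lambda$-norming for $X$ and $C$ is $\lambda'$-norming for $Y$, then $R\times C$ is $\lambda\lambda'$-norming for $X\otimes Y$.

(ii) Let $\Omega$ be $\Lambda$-norming for $X\otimes Y$. Let $Q\in\mathcal Q_\epsilon$, and suppose $|\bar Q_{ij}-Q_{ij}|\le\eta$ on $\Omega$. If $\hat Q\in X\otimes Y$ minimizes $\max_\Omega|\hat Q_{ij}-\bar Q_{ij}|$, then
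$$\|\hat Q-Q\|_{\max}\le\epsilon+2\Lambda(\epsilon+\eta).$$

*Proof.* For (i), apply the first norming inequality to each column, and the second to each row indexed by $R$. For (ii), write $Q=Z+E$ with $Z\in X\otimes Y$ and $\|E\|_{\max}\le\epsilon$. Both $Z$ and $\hat Q$ are within $\epsilon+\eta$ of $\bar Q$ on $\Omega$. Apply the norming inequality to $\hat Q-Z$. ∎

For unit $x\in X$, $y\in Y$ and $\lambda>1$, define
$$Q^{x,y,\lambda}_{ij}=\epsilon\lambda\,x_iy_j\,\mathbf 1\{|x_iy_j|>1/\lambda\}.\tag{1}$$
This matrix is entrywise within $\epsilon$ of $\epsilon\lambda xy^T$. It therefore belongs to $\mathcal Q_\epsilon$, and its max norm is $\epsilon\lambda$.

**Lemma A.2 (Hidden targets).** Let $Q\in\mathcal Q_\epsilon$. If a sampler run on the zero matrix avoids the support of $Q$ with probability $\theta$, then its risk is at least $\theta\|Q\|_{\max}$.

*Proof.* Run the sampler on $0$, $Q$ and $-Q$ with the same randomness and noise. On the stated event the outputs agree, so the errors for $Q$ and $-Q$ sum to at least $2\|Q\|_{\max}$. ∎

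The Kiefer–Wolfowitz theorem [KW60] gives a $G$-optimal design, that is, a design $\rho$ with $\max_iu_i^TM_U(\rho)^{-1}u_i=d$. We round designs by the lower barrier argument of [BSS12].

**Lemma A.3 (Rounding).** If $M_U(\rho)\succ0$ and $T\ge2d$, there is a multiset $R$ of size $T$ with
$$\sum_{i\in R}u_iu_i^T\succeq\tfrac T{12}M_U(\rho).$$
In particular, $X$ has a $\sqrt{12d}$-norming set of size at most $2d$.

*Proof.* Change basis so that $M_U(\rho)=I$. After $t$ choices, let $A=\sum_{\rm chosen}u_iu_i^T+(d/2-t/3)I$. We maintain $A\succ0$ and $\operatorname{tr}A^{-1}\le2$, which hold at $t=0$.

Put $A_1=A-I/3\succ0$ and $D=\operatorname{tr}A_1^{-1}-\operatorname{tr}A^{-1}=\frac13\operatorname{tr}(A^{-1}A_1^{-1})$. By Cauchy–Schwarz,
$$D^2\le\tfrac19\operatorname{tr}(A^{-1})\operatorname{tr}(A^{-1}A_1^{-2})\le\tfrac13\operatorname{tr}(A^{-1}A_1^{-2})=\operatorname{tr}A_1^{-2}-3D .$$
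Hence $\operatorname{tr}A_1^{-2}\ge D(1+\operatorname{tr}A_1^{-1})$. Averaging over $\rho$ gives an index $i$ with $u_i^TA_1^{-2}u_i\ge D(1+u_i^TA_1^{-1}u_i)$. By the Sherman–Morrison formula, $\operatorname{tr}(A_1+u_iu_i^T)^{-1}\le2$, so we choose this index. The first claim follows from $T/3-d/2\ge T/12$.

For the second claim, take $\rho$ to be $G$-optimal and $T=2d$. If $x=U\theta$, then $\|x\|_\infty^2\le d\,\theta^TM_U(\rho)\theta\le12d\max_{i\in R}x_i^2$. ∎

### A.2 Proof of Theorem 2.1

For $W\succ0$, let $f(W)=\mathbb E\|UW^{-1/2}g\|_\infty$. By Jensen's inequality, the expected norm of a centered Gaussian is monotone in its covariance. Thus $f$ is nonincreasing in the semidefinite order.

**Lemma A.4.** The function $f$ is convex.

*Proof.* Let $\bar W=\sum_j\zeta_jW_j$ be a convex combination, and put $A_j=\bar W^{-1/2}W_j\bar W^{-1/2}$. Then $\sum_j\zeta_jA_j=I$. Since $t^{-1/2}\ge(3-t)/2$, the matrix $S=\sum_j\zeta_jA_j^{-1/2}$ satisfies $S\succeq I$, and so $S^2\succeq I$.

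The vector $\bar W^{-1/2}A_j^{-1/2}g$ has covariance $W_j^{-1}$. The triangle inequality therefore gives
$$\sum_j\zeta_jf(W_j)\ge\mathbb E\|U\bar W^{-1/2}Sg\|_\infty\ge f(\bar W).\qquad∎$$

*Proof of Theorem 2.1.* We may assume that $\sigma>0$, that $\epsilon=0$, and that exactly $N$ queries $(i_t,j_t)$ are made. Change bases so that $U^TU=I$ and $M_V(\zeta)=I/d$, where $\zeta$ is $G$-optimal for $V$. Then $\|v_j\|_2\le1$ for all $j$, with equality on the support of $\zeta$.

Give $\Theta$ independent $\mathcal N(0,b^2)$ entries. The sampling rule contributes no factor depending on $\Theta$ to the likelihood. Hence the posterior of $\operatorname{vec}\Theta$ is Gaussian with precision
$$W=b^{-2}I+\sigma^{-2}\sum_t v_{j_t}v_{j_t}^T\otimes u_{i_t}u_{i_t}^T .$$
By symmetry and convexity, the posterior risk is at least $\mathbb E\|UZV^T\|_{\max}$, where $\operatorname{vec}Z\sim\mathcal N(0,W^{-1})$.

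For $j$ in the support of $\zeta$, the matrix $P_j=v_j\otimes I$ has orthonormal columns. So $Zv_j$ has covariance $P_j^TW^{-1}P_j\succeq W_j^{-1}$, where
$$W_j=P_j^TWP_j=b^{-2}I+\sigma^{-2}\sum_t\langle v_{j_t},v_j\rangle^2u_{i_t}u_{i_t}^T .$$
Looking at column $j$ alone shows that the posterior risk is at least $f(W_j)$.

Average over $\zeta$ and use $I=\sum_iu_iu_i^T$. For some design $\rho$, this gives
$$\sum_j\zeta_jW_j\preceq b^{-2}I+\frac1{\sigma^2d}\sum_tu_{i_t}u_{i_t}^T=\Big(\frac m{b^2}+\frac N{\sigma^2d}\Big)M_U(\rho).$$
By Lemma A.4, the posterior risk is at least $\omega(U)\,(m/b^2+N/(\sigma^2d))^{-1/2}$ for every transcript. Let $b\to\infty$. The same argument applies with $U$ and $V$ exchanged. ∎

### A.3 Proof of Theorem 2.2 and Corollary 2.3

We use Gordon's form of Chevet's inequality [Gor85]. For a standard Gaussian matrix $\Gamma$ and finitely many vectors $a_i,b_j$,
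$$\mathbb E\max_{i,j}|a_i^T\Gamma b_j|\le\max_i\|a_i\|_2\ \mathbb E\max_j|b_j^Tg|+\max_j\|b_j\|_2\ \mathbb E\max_i|a_i^Tg| .\tag{2}$$

*Proof of Theorem 2.2.* Apply Lemma A.3 to the equal mixture of a $G$-optimal design and a design attaining $\omega(U)$. We obtain $T_{\rm row}$ rows, with Gram matrix $A_R$. The vectors $a_i=A_R^{-1/2}u_i$ satisfy
$$\max_i\|a_i\|_2\le\sqrt{24d/T_{\rm row}},\qquad\mathbb E\max_i|a_i^Tg|\le\sqrt{24/T_{\rm row}}\ \omega(U).$$
Choose the columns in the same way, and put $b_j=A_C^{-1/2}v_j$.

The Gram matrix of the block is $A_C\otimes A_R$. The noise part of the least-squares error therefore has the law of $(\sigma a_i^T\Gamma b_j)_{ij}$, and (2) gives the first term.

As in [JJM+25], Cauchy–Schwarz bounds the fitted value of $E$ at $(i,j)$ by
$$\|a_i\|_2\|b_j\|_2\sqrt{T_{\rm row}T_{\rm col}}\ \epsilon\le24d\epsilon .$$
The entry $E_{ij}$ itself adds at most $\epsilon$. ∎

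*Proof of Corollary 2.3.* Part (i) follows directly from the two theorems.

For (ii), some entry is queried with probability at most $1/2$ on the zero matrix. Lemma A.2 with $Q=\epsilon e_ie_j^T$ gives $\mathcal R_{\rm ent}(N)\ge\epsilon/2$. Take $T_{\rm row}=T_{\rm col}=\lceil2\sqrt N\rceil$. The area is at most $9N$, and the risk is at most $(24+50d)\mathcal R_{\rm ent}(N)$. ∎

### A.4 Proof of Theorem 2.5

In this section, implied constants depend only on $s$. Put $J=s-1$ and $K=512s^4$. Define $h_J=K$ and $h_{j-1}=Kh_j^2$ for $j=J,\dots,1$. Let $q\equiv1\pmod{h_0}$ be a large prime; there are infinitely many by Dirichlet's theorem. Set
$$p_j=(q-1)/h_j,\qquad G=\mathbb F_q^{2J},\qquad\phi(t)=(t,t^2,\dots,t^{2J}),\qquad d=s|G| .$$

For $j\in[J]$ and $0\le a<s^2$, choose a coset $T_{j,a}$ of the subgroup of index $h_j$ in $\mathbb F_q^*$, so that all these cosets are disjoint. A greedy choice in the order $j=J,\dots,1$ works, because the subgroups are nested and the cosets use at most a fraction $Js^2/K<1$ of $\mathbb F_q^*$.

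Let $T_j=\bigcup_aT_{j,a}$. For $w\in G$, let $N_j(w,a)=w+\phi(T_{j,a})$, a set of size $p_j$. We need two properties of these sets.

**Lemma A.5 (Expansion).** Fix $j,a$ and $A\subset G$ with $|A|\le|G|/2$. At most $32J^2q|G|/p_j^2$ points $w$ have $|N_j(w,a)\cap A|>3p_j/4$.

*Proof.* Weil's bound [Wei48] states that $|\sum_{u\in\mathbb F_q}e^{2\pi iP(u)/q}|\le(\deg P-1)\sqrt q$ when $1\le\deg P<q$. For $c\in T_{j,a}$, the map $u\mapsto cu^{h_j}$ on $\mathbb F_q^*$ covers $T_{j,a}$ exactly $h_j$ times. Since $2Jh_j<q$, every nontrivial character sum over $\phi(T_{j,a})$ has modulus at most $2J\sqrt q$.

The function $F(w)=|N_j(w,a)\cap A|$ has mean $\bar F\le p_j/2$. Parseval's identity gives $\sum_w(F(w)-\bar F)^2\le4J^2q|A|$. Each point in the statement contributes at least $(p_j/4)^2$ to this sum. ∎

**Lemma A.6 (Unique paths).** Each element of $G$ has at most one representation as $\sum_{j=1}^J(\phi(t_j)-\phi(t_j'))$ with $t_j\in T_j$, $t_j'\in T_j\cup\{0\}$ and $t_j'\ne t_j$.

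*Proof.* Take two representations $(t,t')$ and $(\tilde t,\tilde t')$. The multisets $\{t_j,\tilde t_j':j\in[J]\}$ and $\{\tilde t_j,t_j':j\in[J]\}$ have $2J$ elements and the same first $2J$ power sums. Since $q>2J$, Newton's identities show that they are equal.

The sets $T_j$ are disjoint and omit $0$, so $\{t_j,\tilde t_j'\}=\{\tilde t_j,t_j'\}$ for each $j$. As $t_j\ne t_j'$, the two representations agree. ∎

*Proof of Theorem 2.5.*

**Step 1: the features.** Index $z\in\mathbb R^d$ by $G\times\{0,\dots,J\}$, and define the masks
$$r_{w,a}(z)=\sum_{j=1}^J\ \sum_{w'\in N_j(w,a)}z_{w',j}.$$
Index rows and columns by $(w,\ell)\in G\times[4s^2]$. Define $U,V$ by the real-valued formulas
$$(Uz)_{w,\ell}=\sum_{j=0}^Jz_{w,j}\,\ell^{\,j}+\sum_{a=0}^{s^2-1}r_{w,a}(z)\,\ell^{\,s^2+a},$$
$$(Vz)_{w,\ell}=\sum_{j=0}^Jz_{w,j}\,\ell^{\,sj}+\sum_{a=0}^{s^2-1}r_{w,a}(z)\,\ell^{\,s^2+a}.$$
Interpolation in $\ell$ gives $\|z\|_\infty=O(\|Uz\|_\infty)$, and likewise for $V$. In particular, both matrices have rank $d$. Each of their rows has $\ell_1$ norm $O(q)$.

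**Step 2: a good set of entries.** Let $\Omega$ consist of all pairs $((w,\ell),(w',\ell))$. Then $|\Omega|=4s^2|G|^2=4d^2$.

For fixed $w,w'$, the corresponding entry of $Z=U\Theta V^T$ is a polynomial in $\ell$ of degree less than $4s^2$. Every term involving a mask has degree at least $s^2$. For $0\le j,j'\le J$, the coefficient of $\ell^{\,j+sj'}$ is therefore exactly $\Theta_{(w,j),(w',j')}$.

Interpolation gives $\|\Theta\|_{\max}=O(\max_\Omega|Z|)$, so $\Omega$ is $O(q^2)$-norming. Since $q^2\le d^{1/(s-1)}$, Lemma A.1 proves the first bound.

**Step 3: reduction to a linear system.** Fix a set $R$ of at most $sd/4=s^2|G|/4$ rows. We will construct a unit $x\in X$ with
$$\max_{i\in R}|x_i|=O(d^{-1/2}).\tag{3}$$

Let $H$ be the set of $w$ for which $R$ contains more than $s^2$ rows $(w,\ell)$. Then $|H|\le|G|/4$.

For $w\notin H$, extend the sampled values of $\ell$ to exactly $s^2$ values. The Vandermonde-type matrix $(\ell^{\,s^2+a})$ on these values is invertible. Hence there is $D_w\in\mathbb R^{s^2\times s}$ such that
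$$\sum_j\theta_j\ell^{\,j}+\sum_a(D_w\theta)_a\,\ell^{\,s^2+a}=0\quad\text{for all }\theta\in\mathbb R^s\text{ and all }\ell\text{ with }(w,\ell)\in R .$$
The matrix $D_w$ comes from a finite list depending only on $s$, so its entries are $O(1)$. For $w\in H$, put $D_w=0$.

Call a pair $(w,a)$ an *equation*. With $z_w=(z_{w,j})_{j=0}^J$, define its *defect* as
$$\Delta_{w,a}(z)=r_{w,a}(z)-(D_wz_w)_a .$$
If $z_w=0$ for all $w\in H$, then $(Uz)_{w,\ell}=\sum_a\Delta_{w,a}(z)\,\ell^{\,s^2+a}$ for every $(w,\ell)\in R$. It thus suffices to find such a $z$ with one coordinate equal to $1$ and all defects $O(q^{-J})$. Step 1 then shows that $x=Uz/\|Uz\|_\infty$ satisfies (3), because $d=sq^{2J}$.

**Step 4: sets to avoid.** Put $A_J=H$ and $N_0(w,a)=\emptyset$. For $j=J,\dots,1$, call an equation *$j$-blocked* if $|N_j(w,a)\cap A_j|>3p_j/4$, and set
$$A_{j-1}=H\ \cup\bigcup_{(w,a)\ j\text{-blocked}}\big(\{w\}\cup N_{j-1}(w,a)\big).$$
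If $|A_j|\le|G|/2$, then Lemma A.5 gives
$$|A_{j-1}|\le\frac{|G|}4+s^2\cdot\frac{32J^2q|G|}{p_j^2}\cdot2p_{j-1}\le\frac{|G|}4+\frac{128s^4}{K}|G|=\frac{|G|}2 .$$
By induction, there is a point $w_0\notin A_0$.

**Step 5: spreading the defect.** Start from $z=0$. In round $0$, set $z_{w_0,0}=1$.

In round $j=1,\dots,J$, perform the following update simultaneously for all equations $(w,a)$ whose current defect $\Delta$ is nonzero. For each $w'\in N_j(w,a)\setminus A_j$, subtract
$$\frac{\Delta}{|N_j(w,a)\setminus A_j|}$$
from $z_{w',j}$. Round $j$ changes only variables $z_{w',j}$ with $w'\notin A_j$. Since $H\subset A_j$, the vector $z$ stays zero on $H$.

We claim that, after round $j<J$, every $(j+1)$-blocked equation has defect zero. Such an equation has $\{w\}\cup N_j(w,a)\subset A_j$, so round $j$ does not affect it. Its defect was zero before that round. This is immediate for $j=0$. For $j\ge1$, the equation is also $j$-blocked, so induction applies. The claim shows that every denominator used in round $j$ is at least $p_j/4=\Omega(q)$.

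Now consider the update made for one equation $(w,a)$ with defect $\Delta$. A changed variable has location $w'=w+\phi(t)$ with $t\in T_{j,a}$. It occurs in two kinds of equation:

- through the masks, in the equations $(w'-\phi(t'),a')$ with $t'\in T_{j,a'}$;
- through $D_{w'}$, in the equations $(w',a')$, which we record as $t'=0$.

The terms with $t'=t$ sum to $-\Delta$ and cancel the original defect. Every other term moves the defect by $\phi(t)-\phi(t')$, where $t'\in(T_j\cup\{0\})\setminus\{t\}$, and multiplies it by $O(1/q)$.

After round $0$, the defects are $O(1)$ and are all located at $w_0$. So the final defect at $(w,a)$ is a sum of terms of size $O(q^{-J})$. Each term is indexed by a sequence of labels $a_0,\dots,a_{J-1}$ and a representation of $w-w_0$ as in Lemma A.6. There are at most $s^{2J}=O(1)$ such terms. This proves (3).

The same argument applies to $Y$, with $\ell^{\,sj}$ in place of $\ell^{\,j}$.

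**Step 6: blocks.** Suppose $|R||C|\le sd^2/4$. If one side has fewer than $d$ indices, a nonzero element of $X\otimes Y$ vanishes on the block, and the risk is infinite.

Otherwise both sides have at most $sd/4$ indices. By (3), there are unit $x,y$ with $|x_iy_j|\le1/(c_sd)$ on $R\times C$. For large $q$ we have $c_sd>1$, and the matrix $Q^{x,y,c_sd}$ of (1) vanishes on the block. Lemma A.2 completes the proof. ∎

### A.5 Proof of Theorem 2.7

For $\lambda\ge1$, define the fractional covering number $\tau_X(\lambda)\ge1$ by
$$\frac1{\tau_X(\lambda)}=\max_\mu\ \min_{x\in X\text{ unit}}\mu\{i:|x_i|\ge1/\lambda\},$$
where $\mu$ ranges over distributions on $[m]$. Only finitely many sets occur in the minimum. The minimax theorem therefore gives a random unit $x\in X$ such that
$$\mathbb P(|x_i|\ge1/\lambda)\le1/\tau_X(\lambda)\quad\text{for every }i.\tag{4}$$

We also use the net theorem [HW87, BEHW89]. Given a distribution, a set family of VC dimension $D$, and $T\ge2$, there are $O(DT\log T)$ points that meet every member of measure at least $1/T$.

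Each set $\{i:|x_i|\ge1/\lambda\}$ is the union of two half-spaces in the rows $u_i$, and half-spaces in $\mathbb R^d$ have VC dimension $d+1$. Writing $\tau=\tau_X(\lambda)$ and taking $T=2\tau$, we find that
$$X\text{ has a }\lambda\text{-norming set of size }O(d\,\tau\log(2\tau)).\tag{5}$$

**Lemma A.7 (From entries to blocks).** Let $L>1$ and $K\ge1$. Suppose a distribution $\pi$ on $[m]\times[n]$ satisfies
$$\pi\{(i,j):|x_iy_j|>1/L\}\ge1/K\quad\text{for all unit }x\in X,\ y\in Y.\tag{6}$$
Then, for each $(\alpha,\kappa)$ in Theorem 2.7, there is a $(12d)^\kappa L$-norming block of area $O(d^2\log^2(2K)\,K^\alpha)$.

*Proof.* Draw $x$ and $y$ independently as in (4), with $\lambda=L$. The event $|x_iy_j|>1/L$ forces both factors to exceed $1/L$. Averaging (6) gives
$$\tau_X(L)\,\tau_Y(L)\le K .$$
After transposing if necessary, we may assume $\tau_X(L)\le\sqrt K$.

Let $\pi_1,\pi_2$ be the marginals of $\pi$. For unit $x$, let $t_1(x)$ be the largest $t$ with $\pi_1\{i:|x_i|\ge t\}\ge1/(2K)$. Define $t_2(y)$ similarly. A union bound gives
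$$\pi\{(i,j):|x_iy_j|>t_1(x)t_2(y)\}<1/K,$$
so (6) implies $t_1(x)t_2(y)>1/L$. Put $\lambda_1=1/\inf_xt_1(x)$ and $\lambda_2=1/\inf_yt_2(y)$. Both are at least $1$, and
$$\lambda_1\lambda_2\le L,\qquad\tau_X(\lambda_1)\le2K,\qquad\tau_Y(\lambda_2)\le2K .$$

Equation (5) and Lemmas A.1 and A.3 now give five blocks. The areas below omit a factor $O(d^2\log^2(2K))$. The *loss* is an upper bound on the block's norming constant divided by $L$.

| Block | Row constant | Column constant | Area | Loss |
|---|---|---|---|---|
| 1 | $\lambda_1$ | $\lambda_2$ | $K^2$ | $1$ |
| 2 | $L$ | $\lambda_2$ | $K^{3/2}$ | $\lambda_2$ |
| 3 | $\lambda_1$ | $\sqrt{12d}$ | $K$ | $\lambda_1\sqrt{12d}/L$ |
| 4 | $\sqrt{12d}$ | $\lambda_2$ | $K$ | $\lambda_2\sqrt{12d}/L$ |
| 5 | $L$ | $L$ | $K$ | $L$ |

Block 1 settles $\alpha=2$. The losses of blocks 2 and 3 have product at most $\sqrt{12d}$, so one of them is at most $(12d)^{1/4}$. The losses of blocks 3, 4 and 5 have product at most $12d$, so one of them is at most $(12d)^{1/3}$. ∎

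*Proof of Theorem 2.7.* Assume $\mathcal R_{\rm ent}(N)$ is finite, and fix $\delta>\mathcal R_{\rm ent}(N)$. Take an entry sampler with risk below $\delta$ that makes exactly $N$ queries. Let $N\pi_{ij}$ be its expected number of queries to $(i,j)$ on the zero matrix.

Let $Q\in\mathcal Q_\epsilon$ have max norm $8\delta$. By Markov's inequality, the event $\|\hat Q\|_{\max}\ge4\delta$ has probability at most $1/4$ under $0$ and at least $3/4$ under $Q$. The two runs are thus at total variation distance at least $1/2$.

Coupling bounds this distance by $N\pi(\operatorname{supp}Q)$. If $\sigma>0$, the chain rule also bounds the KL divergence of the run on $0$ from the run on $Q$ by $32\delta^2N\pi(\operatorname{supp}Q)/\sigma^2$. Together with Pinsker's inequality, these bounds give
$$\pi(\operatorname{supp}Q)\ge\frac1K,\qquad\text{where }K=\frac{64N}\nu,\quad\nu=\max\{1,\sigma^2/\delta^2\}.\tag{7}$$
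Such a $Q$ exists in $X\otimes Y$, so $K\ge1$.

In each of the three cases below, we choose sets $R,C$ with $|R||C|=O(d^2\log^2(2K)K^\alpha)$. We repeat each row $\lceil2\nu d^2\log(2|R||C|)\rceil$ times and average the repeated observations. The expected maximum of the averaged noise is then at most $\delta/d$. Since $\nu K^\alpha\le(64N)^\alpha$, the total area is $O(d^4\log^3(2dN)N^\alpha)$.

Put $L=8\delta/\epsilon\in(0,\infty]$.

- **Case $L\le1$.** Applying (7) to each matrix $8\delta e_ie_j^T$ gives $mn\le K$. Take all rows and columns, and output the averages. The risk is at most $\delta$.
- **Case $L\ge d$.** Lemma A.3 gives a $12d$-norming block of area at most $4d^2$. Since $\epsilon\le8\delta/d$, Lemma A.1 gives risk $O(\delta)$.
- **Case $1<L<d$.** Applying (7) to $Q^{x,y,L}$ gives (6). Use the block from Lemma A.7. Since $\epsilon+\delta/d\le9\delta/L$, Lemma A.1 gives risk at most $8\delta+18(12d)^\kappa\delta$.

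Let $\delta$ decrease to $\mathcal R_{\rm ent}(N)$. ∎

### A.6 Proof of Theorem 2.8 and Proposition 2.6

We start from the nearly orthogonal features of [DKWY20, LSW20], and add a few coordinates with a prescribed norming constant.

**Lemma A.8 (Needle spaces).** Let $b\ge2$ and $1<\lambda\le\sqrt{k/(4\log b)}$. There is a $k$-dimensional space $\mathcal H(k,b,\lambda)\subset\mathbb R^{b+k}$, with $b$ *needle* coordinates and $k$ *summary* coordinates, that has the following properties.

(i) The summary coordinates are $\lambda$-norming.

(ii) For every needle $i$, the space contains a vector that equals $1$ at $i$ and is at most $1/\lambda$ in absolute value elsewhere.

*Proof.* Draw $\xi_1,\dots,\xi_b$ independently and uniformly from $\{\pm1\}^k$. By Hoeffding's inequality, a given pair has $|\langle\xi_i,\xi_{i'}\rangle|>k/\lambda$ with probability at most $2/b^2$. So for some choice no distinct pair does.

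Take the space of vectors $\big((\langle\xi_i,\theta\rangle/k)_{i\le b},\ \theta/\lambda\big)$ with $\theta\in\mathbb R^k$. Property (i) follows from $|\langle\xi_i,\theta\rangle|/k\le\|\theta\|_\infty$. For (ii), take $\theta=\xi_i$. ∎

*Proof of Theorem 2.8.* The hypotheses force $d>100$, so $k=\lfloor d/3\rfloor\ge d/4$. Let $a=(k/(12\log h))^{1/(2p)}$, which exceeds $1$. On disjoint sets of coordinates, put
$$X=Y=X_0\oplus X_1\oplus\dots\oplus X_p,\qquad X_0=\mathbb R^{d-pk},\qquad X_t=\mathcal H(k,h^{p+1-t},a^t).$$
Regard all coordinates of $X_0$ as summary coordinates.

*Entries.* Let $S$ be the set of all $d$ summary coordinates. Let $A$ contain every coordinate except the needles of $X_1$, so that $|A|\le3h^{p-1}$. Let $A'$ contain the coordinates of $X_3$ if $p=3$, and be empty otherwise. The set
$$\Omega=(S\times A)\cup(A\times S)\cup(A'\times A')$$
has at most $8dh^{p-1}$ elements.

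We check that $\Omega$ is $a^2$-norming on each component $X_t\otimes X_{t'}$. By symmetry, assume $t\le t'$.

- If $t'\le1$, use the summaries on both sides. The constant is $a^{t+t'}\le a^2$.
- If $t\le2\le t'$, use the summary of $X_t$ and all coordinates of $X_{t'}$. The constant is $a^t\le a^2$.
- If $t=t'=3$, use all entries of the component.

Lemma A.1 gives risk at most $(1+2a^2)\epsilon\le3a^2\epsilon$.

*Blocks.* If $|R||C|\le h^p/16$, there is $t\in[p]$ with
$$|R|\le h^t/4\qquad\text{and}\qquad|C|\le h^{p+1-t}/4 .$$
Indeed, the least $t$ satisfying the first inequality also satisfies the second.

Run any block sampler on the zero matrix. Some value of $t$ works with probability at least $1/3$. Independently choose a uniform needle $i$ of $X_{p+1-t}$ and a uniform needle $j$ of $X_t$. With probability at least $\frac13(\frac34)^2=\frac3{16}$, we have $i\notin R$ and $j\notin C$. Fix a pair $i,j$ for which this probability is at least $3/16$.

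Let $x,y$ be the vectors from Lemma A.8(ii) for these needles. Outside row $i$ and column $j$, the entries of $xy^T$ are at most $a^{-(p+1)}$ in absolute value. Hence $Q^{x,y,a^{p+1}}$ is supported on that row and column. Lemma A.2 gives the lower bound. ∎

*Proof of Proposition 2.6.* Let $k=\lfloor d/(16\beta)\rfloor$, $\lambda=\sqrt{k/(8\log d)}$ and $N=2kd^2$. For large $d$ we have $\lambda>1$. Put
$$X=Y=\mathcal H(k,d^2,\lambda)\oplus\mathbb R^{d-k}.$$

Query all pairs of non-needle coordinates, and all pairs of a summary row of $\mathcal H$ with a needle column. These form a $\lambda$-norming set of size $d^2+kd^2\le N$. Thus $\mathcal R_{\rm ent}(N)\le3\lambda\epsilon$. Also $N\le mn/2$, so $\mathcal R_{\rm ent}(N)\ge\epsilon/2$.

Now run a block sampler with finite risk and area at most $\beta N\le d^3/8$ on the zero matrix. It must almost surely select every coordinate $i$ of $\mathbb R^{d-k}$ on both sides. Otherwise Lemma A.2 would apply to arbitrarily large multiples of $e_ie_i^T$.

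Both sides therefore have at least $d/2$ indices, and hence at most $d^2/4$. The preceding argument with two uniform needles gives risk at least $\frac9{16}\lambda^2\epsilon$. The ratio of the two risks is at least $3\lambda/16$. ∎
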